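\documentclass{IEEEtran}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{\textit{Assumption}}
\DeclareMathOperator{\col}{col}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of a Corrected Regret Bound for Distributed Online Equilibrium Tracking in Prosumer Energy Trading Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xie, Wang, Pang, Yang and Guan bounded the dynamic regret of a distributed online algorithm for a peer-to-peer energy market. The constant in their proof depends on rescaled equilibrium multipliers. For their model, with a connected network, fixed compact convex local sets and feasible constraints, we give a short proof of a sharper bound in which this dependence is explicit. The proof telescopes a single potential function. The dependence cannot be dropped: read with a constant independent of the horizon, the original theorem is false, since a static market with two prosumers can have linear regret. When the local sets are polytopes, we also show that the original bound holds with a horizon-independent constant once the dual recursions are replaced by explicit penalties.
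\end{abstract}

\section{Introduction}

Prosumers in a peer-to-peer energy market are coupled through the grid price and through shared constraints. Clearing the market therefore means computing a generalized Nash equilibrium (GNE) \cite{Wang,Belgioioso}, and this equilibrium moves with the loads. Xie \emph{et al.} \cite{Xie} proposed a distributed online algorithm to follow it. Their main result \cite[Theorem 2]{Xie} states that the regret of every prosumer satisfies
\begin{equation}\label{claim}
R_i(T)\le \mathcal O(B_T),
\end{equation}
where
\begin{equation*}
B_T:=\sqrt{T\bigg(\frac{\varPhi_T+1}{\rho^2(T)}+\sum_{t=1}^T\sqrt{\rho(t)}\bigg)},
\end{equation*}
$\rho(t)$ is the learning rate, and $\varPhi_T$ is the path length of the equilibria.

The only argument for \eqref{claim} that we know is the one in \cite{Xie}. It adapts the analysis of Lu, Li and Wang \cite{Lu}; see \cite{Meng} for a related mirror descent scheme. It uses four auxiliary lemmas, unrolls the estimation error into a geometric convolution, and expands a squared norm into fifteen terms. Shorter arguments exist when there are no local estimates and no shared constraints. These include Zinkevich's dynamic regret bound \cite{Zinkevich} and the tracking bounds of \cite{Duvocelle,Hadiji}. We combine Zinkevich's telescoping with a device familiar from static games \cite{Gadjov}, in which the decay of the consensus error pays for the error in the gradient.

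The bound \eqref{claim} has two readings, because the constant obtained in \cite[Lemma 5]{Xie} contains the largest norm $\vartheta_T$ of certain equilibrium multipliers up to time $T$. Under Assumptions \ref{as:W}--\ref{as:feas} below, we settle both.
\begin{itemize}
\item With the constant allowed to depend on $\vartheta_T$, as it does in \cite{Xie}, we prove \eqref{claim} for the unchanged algorithm, and we improve $\sqrt{\rho(t)}$ to $\rho(t)$ (Theorem \ref{th:main}). The proof adds two one-step inequalities and sums the result.
\item With a constant independent of $T$, which is the reading needed for sublinear regret, \eqref{claim} is false (Proposition \ref{pr:counter}). So we do not prove the theorem in that sense. If the local sets always allow zero grid exchange, we determine exactly when it holds (Theorem \ref{th:exact}).
\item If the local sets are polytopes and the two dual recursions are replaced by penalties, then \eqref{claim} holds with a constant independent of $T$ (Theorem \ref{th:repair}).
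\end{itemize}
The penalty idea is not new. A multiplier proportional to the clipped violation appears in online optimization \cite{Yuan}, and penalties of growing relative weight are used for static GNE seeking in \cite{Sun,Tatarenko}. The closest of these is \cite{Tatarenko}, which also uses local estimates and an error bound.

Section II recalls the game, and Section III states the algorithm and the theorems. Section IV contains the counterexample, and Section V closes the paper. The theorems are proved in the appendix.

\textit{Notations}: Norms are Euclidean for vectors and spectral for matrices. We write $\col(\cdot)$ for stacking, $\mathbf 1$ for the all-one vector, $\otimes$ for the Kronecker product, $\mathcal P_\Omega$ for projection onto $\Omega$, and $[\cdot]_+$ for the componentwise positive part. The letter $C$ denotes a positive constant that may change between occurrences. It depends only on the network, the local sets, the fixed cost and constraint coefficients, the bounds on the grid price, and the initial estimates. It never depends on $t$, $T$, the learning rate, the loads, or any multiplier.

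\section{Problem Formulation}

\subsection{Network model}
The prosumers $\mathcal N=\{1,\dots,N\}$, $N\ge2$, are the nodes of an undirected graph, and $\mathcal N_i$ is the set of neighbors of $i$. The weight matrix $W=(w_{i,j})$ is symmetric and nonnegative. For $j\ne i$, we have $w_{i,j}>0$ exactly when $j\in\mathcal N_i$.

\begin{assumption}\label{as:W}
The graph is connected, $W$ has a positive diagonal, and all rows of $W$ have the same sum $w_0$.
\end{assumption}
We put $c=1/w_0$, so that $cW$ is stochastic.

\subsection{Prosumer model}
Prosumer $i$ chooses its generation, charging, discharging, grid purchase and bilateral trades,
\begin{equation*}
x_i=\col\big(p_i^g,p_i^c,p_i^d,p_i^{mg},\{p_{i,j}^{tr}\}_{j\in\mathcal N_i}\big).
\end{equation*}
With $x=\col(x_i)$, its cost at time $t$ is $J_{i,t}(x)=f_i(x_i)+f_{i,t}^{mg}(x)$, where
\begin{align*}
f_i(x_i)&=a_i^g(p_i^g)^2+b_i^gp_i^g+a_i^c(p_i^c)^2+a_i^d(p_i^d)^2\\
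&\quad+\sum\nolimits_{j\in\mathcal N_i}\big[a^{tr}(p_{i,j}^{tr})^2+d_{i,j}^{tr}p_{i,j}^{tr}\big],\\
f_{i,t}^{mg}(x)&=c_t^{mg}\,p_i^{mg}\sum\nolimits_{j\in\mathcal N}p_j^{mg}.
\end{align*}
The quadratic coefficients are positive, and $0<\underline c^{mg}\le c_t^{mg}\le\overline c^{mg}$. The device and trading limits are collected in a set $\chi_i$. Power balance reads $G_ix_i=p_i^l(t)$, where $G_i=[1\ {-1}\ 1\ 1\ \mathbf 1^{\mathsf T}]$. The net load $p_i^l(t)$ is demand minus photovoltaic output and may be negative.

\subsection{Energy trading game}
The shared constraints are upper and lower limits on $\sum_ip_i^{mg}$ and the identities $p_{i,j}^{tr}+p_{j,i}^{tr}=0$. They take the form $g(x):=\sum_i(A_ix_i-b_i)\le0$ with fixed $A_i$ and $b_i$. With $\chi=\prod_i\chi_i$, the feasible set is
\begin{equation*}
X_t=\{x\in\chi:\ g(x)\le0,\ G_ix_i=p_i^l(t)\ \forall i\}.
\end{equation*}
Each prosumer minimizes $J_{i,t}$ over $x_i$ subject to $(x_i,x_{-i})\in X_t$.

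\begin{assumption}\label{as:chi}
Every $\chi_i$ is nonempty, convex and compact, and does not vary with $t$.
\end{assumption}
\begin{assumption}\label{as:feas}
Every $X_t$ is nonempty.
\end{assumption}
The analysis in \cite{Xie} likewise treats $\chi_i$ as a fixed compact set. In particular, $\chi_i$ must include a bound on $p_i^{mg}$. Assumption \ref{as:feas} is needed for the regret to be defined. We write $D$ for the diameter of $\chi$.

\subsection{Uniqueness of the GNE}
The pseudo-gradient $F_t(x)=\col(\nabla_{x_i}J_{i,t}(x))$ is affine. Its matrix is block diagonal, with the block $c_t^{mg}(I+\mathbf 1\mathbf 1^{\mathsf T})$ on the grid coordinates and a fixed positive diagonal block on the others. Hence there are $\eta,\theta>0$, independent of $t$, such that $F_t$ is $\theta$-Lipschitz and
\begin{equation}\label{mono}
\langle F_t(x)-F_t(y),x-y\rangle\ge\eta\|x-y\|^2 .
\end{equation}
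Also, $\|F_t\|\le C$ on $\chi$. The variational GNE is the point $x^*(t)\in X_t$ with
\begin{equation}\label{VI}
\langle F_t(x^*(t)),u-x^*(t)\rangle\ge0,\qquad\forall u\in X_t.
\end{equation}
(The sign is misprinted in \cite[(20)]{Xie}.) This point exists and is unique, because $F_t$ is the gradient of a strongly convex quadratic and \eqref{VI} characterizes its minimizer over $X_t$.

\section{Online Algorithm}

\subsection{Algorithm design}
Prosumer $i$ keeps an estimate $\bar x_j^i$ of each $x_j$. We set $\bar x_i^i=x_i$ and $\bar x^i=\col(\bar x_1^i,\dots,\bar x_N^i)$. Algorithm \ref{alg} is the algorithm of \cite{Xie}, with its search direction named $d_i(t)$. The learning rate $\rho(t)\in(0,1)$ is any nonincreasing sequence.

\begin{algorithm}[t]
\caption{The online algorithm of \cite{Xie}}\label{alg}
\begin{algorithmic}
\State \textbf{Start:} $x_i(1)\in\chi_i$, any $\bar x_{-i}^i(1)$, $\lambda_i(1)=0$, $\mu_i(1)=0$.
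\State \textbf{Step $t$:} unmarked variables are taken at time $t$, and the superscript $+$ means time $t+1$.
\begin{subequations}
\begin{align}
d_i&=\nabla_{x_i}J_{i,t}(\bar x^i)+\rho\,(A_i^{\mathsf T}\lambda_i+G_i^{\mathsf T}\mu_i)\nonumber\\
&\quad+c\sum\nolimits_{j\in\mathcal N_i}(x_i-\bar x_i^j)\label{a:d}\\
x_i^+&=(1-\rho)x_i+\rho\,\mathcal P_{\chi_i}(x_i-\rho d_i)\label{a:x}\\
(\bar x_{-i}^i)^+&=\bar x_{-i}^i-c\rho\sum\nolimits_{k\in\mathcal N_i}w_{i,k}(\bar x_{-i}^i-\bar x_{-i}^k)\label{a:e}\\
\lambda_i^+&=\Big[(1-\rho)\sum\nolimits_{k\in\mathcal N}cw_{i,k}\lambda_k\nonumber\\
&\qquad+\rho\big(A_i(2x_i^+-x_i)-b_i\big)\Big]_+\label{a:l}\\
\mu_i^+&=(1-\rho)\mu_i+\rho\big(G_i(2x_i^+-x_i)-p_i^l\big)\label{a:m}
\end{align}
\end{subequations}
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}
The dynamic regret and the path length are
\begin{align*}
R_i(T)&=\sum\nolimits_{t=1}^T\big[J_{i,t}(x_i(t),x_{-i}^*(t))-J_{i,t}(x^*(t))\big],\\
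\varPhi_T&=\sum\nolimits_{t=1}^T\|x^*(t+1)-x^*(t)\|.
\end{align*}
The path length in \cite{Xie} also has a term for $t=0$, which only enlarges the bounds. We use the standard gap function \cite{FP} of $F_t$ on $\chi$,
\begin{equation*}
\gamma_t(y)=\max_{u\in\chi}\,\langle F_t(y),y-u\rangle\ge0,\qquad y\in\chi .
\end{equation*}
Inequality (32) of \cite{Xie} rests on multipliers $\lambda_i^*(t),\mu_i^*(t)$ that satisfy, as in \cite[(4)]{Lu},
\begin{multline}\label{fixed}
x_i^*(t)=\mathcal P_{\chi_i}\Big\{x_i^*(t)-\rho(t)\big[\nabla_{x_i}J_{i,t}(x^*(t))\\
+\rho(t)\big(A_i^{\mathsf T}\lambda_i^*(t)+G_i^{\mathsf T}\mu_i^*(t)\big)\big]\Big\}.
\end{multline}
Given such multipliers, let $\vartheta_T$ be the largest of $\|\lambda_i^*(t)\|$ and $|\mu_i^*(t)|$ over $i\in\mathcal N$ and $t\le T$. In the notation of \cite[Lemma 5]{Xie}, $\vartheta_T=\max\{\vartheta_\lambda,\vartheta_\mu\}$.

\begin{theorem}\label{th:main}
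Under Assumptions \ref{as:W}--\ref{as:feas}, Algorithm \ref{alg} satisfies, for all $i$ and $T$,
\begin{equation}\label{main1}
|R_i(T)|\le C\sqrt{T\bigg(\frac{\varPhi_T+1}{\rho^2(T)}+\sum_{t=1}^T\big[\rho(t)+\gamma_t(x^*(t))\big]\bigg)}.
\end{equation}
In particular, for any multipliers satisfying \eqref{fixed},
\begin{equation}\label{main2}
|R_i(T)|\le C\sqrt{T\bigg(\frac{\varPhi_T+1}{\rho^2(T)}+(1+\vartheta_T)\sum_{t=1}^T\rho(t)\bigg)}.
\end{equation}
\end{theorem}

\begin{remark}
In \cite[Lemma 5]{Xie}, the coefficient of $\sum_t\sqrt{\rho(t)}$ grows quadratically with $\vartheta_T$. Since $\rho\le\sqrt\rho$, the bound \eqref{main2} contains \cite[Theorem 2]{Xie} with the dependence on $\vartheta_T$ that its proof carries. It gives \eqref{claim} uniformly in $T$ whenever $\vartheta_T$ stays bounded.

That boundedness is a real restriction. The multipliers in \eqref{fixed} are ordinary Lagrange multipliers divided by $\rho(t)$. For polytopes $\chi_i$ they always exist, but they can grow like $1/\rho(t)$.
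\end{remark}

The next theorem identifies the leading term of the regret. Define
\begin{equation*}
\hat R_i(T)=\sum\nolimits_{t=1}^T\Big[\min_{\chi_i}f_i-J_{i,t}(x^*(t))\Big],
\end{equation*}
which depends on the market alone.

\begin{theorem}\label{th:exact}
Let Assumptions \ref{as:W}--\ref{as:feas} hold, and suppose that for every $j$, setting $p_j^{mg}$ to zero maps $\chi_j$ into itself. Then Algorithm \ref{alg} satisfies
\begin{equation}\label{exact}
|R_i(T)-\hat R_i(T)|\le C\sqrt{T\bigg(\frac1{\rho^2(T)}+\sum_{t=1}^T\rho(t)\bigg)}.
\end{equation}
Hence \eqref{claim} holds for prosumer $i$ with a constant independent of $T$ if and only if $\hat R_i(T)\le\mathcal O(B_T)$ in the same sense. A sufficient condition is that its equilibrium grid bill $\sum_{t=1}^Tf_{i,t}^{mg}(x^*(t))$ is nonnegative for all $T$.
\end{theorem}

The term $\hat R_i(T)$ appears because \eqref{a:l} and \eqref{a:m} keep the dual variables bounded, while \eqref{a:d} multiplies them by $\rho(t)$. As $\rho(t)\to0$, power balance and the shared constraints lose their influence on the iterates. To restore it, replace \eqref{a:l}, \eqref{a:m} and the dual initialization by
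\begin{equation}\label{penalty}
\lambda_i(t)=\frac{[g(\bar x^i(t))]_+}{\rho^{3/2}(t)},\qquad
\mu_i(t)=\frac{G_ix_i(t)-p_i^l(t)}{\rho^{3/2}(t)}.
\end{equation}
We measure the constraint violation of $x\in\chi$ by
\begin{equation*}
v_t(x)=\Big(\|[g(x)]_+\|^2+\sum\nolimits_i\big(G_ix_i-p_i^l(t)\big)^2\Big)^{1/2}.
\end{equation*}

\begin{theorem}\label{th:repair}
Let Assumptions \ref{as:W}--\ref{as:feas} hold, and let every $\chi_i$ be a polytope. Then the iteration \eqref{a:d}--\eqref{a:e} with \eqref{penalty} satisfies, for all $i$ and $T$,
\begin{equation*}
|R_i(T)|+\sum_{t=1}^T\big[\|x(t)-x^*(t)\|+v_t(x(t))\big]\le CB_T .
\end{equation*}
\end{theorem}

\begin{remark}
The modified algorithm is still distributed. To form $A_i^{\mathsf T}\lambda_i$, prosumer $i$ needs only its own estimates and the shared constraints in which it appears. No multipliers are exchanged. For $\rho(t)=(t+1)^{-\alpha}$ with $0<\alpha<\frac12$, we have $B_T=\mathcal O(T^{1/2+\alpha}\sqrt{\varPhi_T+1}+T^{1-\alpha/4})$. This is sublinear when $\varPhi_T=o(T^{1-2\alpha})$.
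\end{remark}

\section{Case Study}

One explicit market shows that the gap term in \eqref{main1} and the factor $\vartheta_T$ in \eqref{main2} cannot be deleted. Take two prosumers with all weights $w_{i,j}=\frac12$, and let
\begin{equation*}
c_t^{mg}=1,\qquad p_1^l(t)=-1,\qquad p_2^l(t)=2
\end{equation*}
for all $t$. Set all generation, charging, discharging and bilateral trading limits to zero, and let $p_i^{mg}\in[-3,3]$. Choose any limits on the total grid exchange that admit the value $1$. Assumptions \ref{as:W}--\ref{as:feas} then hold.

\begin{proposition}\label{pr:counter}
In this market, with $\rho(t)=(t+1)^{-1/3}$ and any initial decisions and estimates, Algorithm \ref{alg} has
\begin{equation*}
R_1(T)=T+\mathcal O(T^{5/6}),\quad\text{whereas}\quad B_T=\mathcal O(T^{11/12}).
\end{equation*}
Thus \eqref{claim} fails for every constant independent of $T$.
\end{proposition}
\begin{proof}
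Power balance forces $(p_1^{mg},p_2^{mg})=(-1,2)$ at $x^*(t)$. So $\varPhi_T=0$, which gives the order of $B_T$. Moreover, $f_1=0$ on $\chi_1$ and $J_{1,t}(x^*(t))=(-1)(-1+2)=-1$. Hence $\hat R_1(T)=T$. Theorem \ref{th:exact} applies, and the right side of \eqref{exact} is $\mathcal O(T^{5/6})$.
\end{proof}

Here $\partial J_{2,t}/\partial p_2^{mg}=3$ at $x^*(t)$, and $2$ is interior to $[-3,3]$. So \eqref{fixed} forces the grid coordinate of $A_2^{\mathsf T}\lambda_2^*+G_2^{\mathsf T}\mu_2^*$ to equal $-3/\rho(t)$, and $\vartheta_T$ is unbounded.

The example does not rely on $X_t$ being a single point. If generation and bilateral trades of size up to $\delta$ are allowed, the equilibrium grid purchases move by at most $2\delta$, and $f_1=\mathcal O(\delta)$ on $\chi_1$. Then $\hat R_1(T)=(1+\mathcal O(\delta))T$, which is still linear for small $\delta$.

\section{Conclusion}
One potential function, the squared distance to a comparator plus the squared estimation error, proves the regret bound of \cite{Xie} with its dependence on the equilibrium multipliers. The same estimate shows that the bound fails without this dependence. For polytopic local sets, penalty multipliers recover the bound with a uniform constant. Local sets that change with the state of charge are not covered here.

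\appendix[Proofs of the Theorems]

We drop the time index as in Algorithm \ref{alg}, and put $d=\col(d_i)$. The errors in the estimates of $x_j$ form the vector $e_j=\col(\bar x_j^i-x_j)_{i\ne j}$, and $e=\col(e_j)$.

\begin{lemma}\label{le:step}
Under Assumptions \ref{as:W} and \ref{as:chi}, run \eqref{a:x} and \eqref{a:e} with arbitrary directions $d(t)$. Then $x\in\chi$ and $\|e\|\le C$ at all times. Moreover, there is $\sigma\in(0,1]$, depending only on $W$, such that for all $y,y^+\in\chi$,
\begin{align}
\|x^+-y^+\|^2&\le\|x-y\|^2-2\rho^2\langle d,x-y\rangle\nonumber\\
&\quad+\rho^3\|d\|^2+2D\|y^+-y\|,\label{stepx}\\
\|e^+\|^2&\le(1-\sigma\rho)\|e\|^2+N\sigma^{-1}\rho^3\|d\|^2.\label{stepe}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{a:x} and convexity, $x$ stays in $\chi$. Since $\|\cdot\|^2$ is convex and $\mathcal P_\chi$ is nonexpansive,
\begin{equation*}
\|x^+-y\|^2\le(1-\rho)\|x-y\|^2+\rho\|x-y-\rho d\|^2 .
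\end{equation*}
Replacing $y$ by $y^+$ on the left changes that side by at most $2D\|y^+-y\|$. This gives \eqref{stepx}.

For $i\ne j$, update \eqref{a:e} reads
\begin{equation*}
(\bar x_j^i)^+=(1-\rho)\bar x_j^i+\rho\sum\nolimits_{k\in\mathcal N}cw_{i,k}\bar x_j^k .
\end{equation*}
So the estimates of $x_j$ stay in the convex hull of $\chi_j$ and their initial values, and $\|e\|\le C$. Let $W_j$ be $cW$ with row and column $j$ deleted, as in \cite{Lu}. Since $\bar x_j^j=x_j$,
\begin{equation*}
e_j^+=\big[\big((1-\rho)I+\rho W_j\big)\otimes I\big]e_j-\mathbf 1\otimes(x_j^+-x_j).
\end{equation*}

The symmetric matrix $W_j$ has norm less than $1$. Otherwise, take an eigenvector $u$ whose eigenvalue has modulus at least $1$, and extend it by $u_j=0$. Then $|u_i|\le\sum_kcw_{i,k}|u_k|$ for $i\ne j$. Hence the maximum of $|u_i|$ passes from a node to all its neighbors and reaches $j$, a contradiction.

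Put $\sigma=1-\max_j\|W_j\|$. Nonexpansiveness in \eqref{a:x} gives $\|x^+-x\|\le\rho^2\|d\|$, so
\begin{equation*}
\|e^+\|\le(1-\sigma\rho)\|e\|+\sigma\rho\cdot\sqrt N\sigma^{-1}\rho\|d\| .
\end{equation*}
Squaring this convex combination gives \eqref{stepe}.
\end{proof}

\begin{lemma}\label{le:track}
Under Assumptions \ref{as:W}--\ref{as:feas}, let $y(t)$ be any sequence in $\chi$, and put $P_T=\sum_{t=1}^T\|y(t+1)-y(t)\|$. Then Algorithm \ref{alg} satisfies
\begin{equation*}
\sum_{t=1}^T\|x(t)-y(t)\|^2\le C\bigg(\frac{P_T+1}{\rho^2(T)}+\sum_{t=1}^T\big[\rho(t)+\gamma_t(y(t))\big]\bigg).
\end{equation*}
\end{lemma}

\begin{proof}
The iterates lie in $\chi$, and $p_i^l=G_ix_i^*$ is bounded. So the residuals $A_i(2x_i^+-x_i)-b_i$ and $G_i(2x_i^+-x_i)-p_i^l$ are bounded. Updates \eqref{a:l} and \eqref{a:m} average them with earlier dual variables, and $[\cdot]_+$ does not increase norms. By induction, $\|\lambda_i\|,|\mu_i|\le C$. Since $F_t$ is Lipschitz, \eqref{a:d} now gives
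\begin{equation*}
\|d-F_t(x)\|\le C(\|e\|+\rho),\qquad\|d\|\le C .
\end{equation*}
By \eqref{mono}, the definition of $\gamma_t$, and $\|x-y\|\le D$,
\begin{equation*}
\langle d,x-y\rangle\ge\eta\|x-y\|^2-\gamma_t(y)-C(\|e\|+\rho).
\end{equation*}
Let $V=\|x-y\|^2+\|e\|^2$. Adding \eqref{stepx} and \eqref{stepe} yields
\begin{multline}\label{key}
2\eta\rho^2\|x-y\|^2\le V-V^++2D\|y^+-y\|+2\rho^2\gamma_t(y)\\
+C\rho^3+\big(C\rho^2\|e\|-\sigma\rho\|e\|^2\big).
\end{multline}
The last bracket is at most $C\rho^3$, because $as-bs^2\le a^2/(4b)$ for $b>0$.

Now divide \eqref{key} by $\rho^2$ and sum over $t$. The weights $\omega_t=\rho^{-2}(t)$ are nondecreasing, so the path terms contribute at most $2D\omega_TP_T$. Since $0\le V\le C$, summation by parts with $\omega_0=0$ gives
\begin{equation}\label{abel}
\sum_{t=1}^T\omega_t\big(V(t)-V(t+1)\big)\le\sum_{t=1}^T(\omega_t-\omega_{t-1})V(t)\le C\omega_T .
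\end{equation}
The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The costs are uniformly Lipschitz on $\chi$. By the Cauchy--Schwarz inequality, every sequence $y(t)$ in $\chi$ satisfies
\begin{multline}\label{cs}
\sum_{t=1}^T\big|J_{i,t}(x_i(t),x_{-i}^*(t))-J_{i,t}(y_i(t),x_{-i}^*(t))\big|\\
\le C\sqrt{T\sum\nolimits_{t=1}^T\|x(t)-y(t)\|^2}.
\end{multline}
Taking $y=x^*$ here and in Lemma \ref{le:track} proves \eqref{main1}.

With $q^*=\col(A_i^{\mathsf T}\lambda_i^*+G_i^{\mathsf T}\mu_i^*)$, identity \eqref{fixed} says that $\langle F_t(x^*)+\rho q^*,u-x^*\rangle\ge0$ for all $u\in\chi$. Hence $\gamma_t(x^*)\le\rho D\|q^*\|\le C\vartheta_T\rho$ for $t\le T$, which proves \eqref{main2}.
\end{proof}

The main theorem is now established. The other two theorems reuse these estimates.

\begin{proof}[Proof of Theorem \ref{th:exact}]
Since $f_j$ does not involve $p_j^{mg}$, it has a minimizer $\hat x_j$ over $\chi_j$ with zero grid coordinate. Then $F_t(\hat x)=\col(\nabla f_j(\hat x_j))$, so first-order optimality gives $\gamma_t(\hat x)=0$ for every $t$. Also $J_{i,t}(\hat x_i,x_{-i}^*(t))=\min_{\chi_i}f_i$. Lemma \ref{le:track} and \eqref{cs}, applied to the constant sequence $y=\hat x$, give \eqref{exact}.

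The right side of \eqref{exact} is at most $CB_T$, which proves the equivalence. The sufficient condition follows from $\hat R_i(T)\le-\sum_{t=1}^Tf_{i,t}^{mg}(x^*(t))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:repair}]
We use Hoffman's bound \cite{Hoffman}: for every matrix $Q$ there is $H$ such that, for all $x$ and all $r$ with $\{u:Qu\le r\}$ nonempty, the distance from $x$ to this set is at most $H\|[Qx-r]_+\|$.

Write $v=v_t(x)$ and $z=\|x-x^*\|$. The function $v_t$ is uniformly Lipschitz and vanishes at $x^*$, so $v\le Cz\le C$. The polytopes $X_t$ share one constraint matrix, and $x\in\chi$. Hence some $u\in X_t$ has $\|x-u\|\le Cv$. By \eqref{VI},
\begin{equation}\label{hoff}
\langle F_t(x^*),x-x^*\rangle\ge\langle F_t(x^*),x-u\rangle\ge-Cv .
\end{equation}

Let $q=\col\big(A_i^{\mathsf T}[g(x)]_++G_i^{\mathsf T}(G_ix_i-p_i^l)\big)$. Then $\|q\|\le Cv$, and feasibility of $x^*$ gives
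\begin{align*}
\langle q,x-x^*\rangle&=\langle[g(x)]_+,g(x)-g(x^*)\rangle\\
&\quad+\sum\nolimits_i(G_ix_i-p_i^l)^2\ \ge\ v^2 .
\end{align*}
By \eqref{a:d} and \eqref{penalty}, there is a constant $C_0$, of the same kind as $C$, with
\begin{equation*}
\|d-F_t(x)-\rho^{-1/2}q\|\le C_0\rho^{-1/2}\|e\| .
\end{equation*}
As $v$ and $\|e\|$ are bounded, it follows that $\rho\|d\|^2\le C(\rho+v+\|e\|)$. Using \eqref{mono}, \eqref{hoff} and $2C_0\rho^{-1/2}\|e\|z\le\eta z^2+C_0^2\|e\|^2/(\eta\rho)$, we also get
\begin{equation*}
2\langle d,x-x^*\rangle\ge\eta z^2-Cv+2\rho^{-1/2}v^2-\frac{C_0^2}{\eta\rho}\|e\|^2 .
\end{equation*}

Put $M=(1+C_0^2/\eta)/\sigma$ and $V=z^2+M\|e\|^2\le C$. Adding \eqref{stepx}, with $y=x^*$, to $M$ times \eqref{stepe} gives
\begin{multline*}
\eta\rho^2z^2\le V-V^++2D\|(x^*)^+-x^*\|+C\rho^3\\
+\big(C\rho^2v-2\rho^{3/2}v^2\big)+\big(C\rho^2\|e\|-\rho\|e\|^2\big).
\end{multline*}
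The two brackets are at most $C\rho^{5/2}$ and $C\rho^3$, respectively. Dividing by $\rho^2$ and summing as in \eqref{abel}, we obtain $T\sum_{t=1}^Tz(t)^2\le CB_T^2$. The theorem follows from \eqref{cs} with $y=x^*$, the bound $v\le Cz$, and the Cauchy--Schwarz inequality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Wang}
Z.~Wang, F.~Liu, Z.~Ma, Y.~Chen, M.~Jia, W.~Wei, and Q.~Wu, ``Distributed generalized Nash equilibrium seeking for energy sharing games in prosumers,'' \emph{IEEE Trans. Power Syst.}, vol.~36, no.~5, pp. 3973--3986, 2021.

\bibitem{Belgioioso}
G.~Belgioioso, W.~Ananduta, S.~Grammatico, and C.~Ocampo-Martinez, ``Operationally-safe peer-to-peer energy trading in distribution grids: A game-theoretic market-clearing mechanism,'' \emph{IEEE Trans. Smart Grid}, vol.~13, no.~4, pp. 2897--2907, 2022.

\bibitem{Xie}
Y.~Xie, Z.~Wang, J.~Z.~F. Pang, B.~Yang, and X.~Guan, ``Distributed online generalized Nash equilibrium tracking for prosumer energy trading games,'' arXiv:2210.02323, 2022.

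\bibitem{Lu}
K.~Lu, G.~Li, and L.~Wang, ``Online distributed algorithms for seeking generalized Nash equilibria in dynamic environments,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~5, pp. 2289--2296, 2021. Equation numbers refer to arXiv:2004.00525.

\bibitem{Meng}
M.~Meng, X.~Li, Y.~Hong, J.~Chen, and L.~Wang, ``Decentralized online learning for noncooperative games in dynamic environments,'' arXiv:2105.06200, 2021.

\bibitem{Zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. 20th Int. Conf. Machine Learning}, 2003.

\bibitem{Duvocelle}
B.~Duvocelle, P.~Mertikopoulos, M.~Staudigl, and D.~Vermeulen, ``Multi-agent online learning in time-varying games,'' arXiv:1809.03066, 2018.

\bibitem{Hadiji}
H.~Hadiji, S.~Sachs, and C.~Guzm\'an, ``Tracking solutions of time-varying variational inequalities,'' arXiv:2406.14059, 2024.

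\bibitem{Gadjov}
D.~Gadjov and L.~Pavel, ``A passivity-based approach to Nash equilibrium seeking over networks,'' arXiv:1705.02424, 2017.

\bibitem{Yuan}
J.~Yuan and A.~Lamperski, ``Online convex optimization for cumulative constraints,'' arXiv:1802.06472, 2018.

\bibitem{Sun}
C.~Sun and G.~Hu, ``Distributed Nash equilibrium seeking for monotone generalized noncooperative games by a regularized penalty method,'' arXiv:2010.13078, 2020.

\bibitem{Tatarenko}
T.~Tatarenko, P.~Latafat, and A.~Bemporad, ``A hierarchical variational inequality approach to generalized Nash equilibrium seeking with nonlinear shared constraints,'' arXiv:2611.10172, 2026.

\bibitem{FP}
F.~Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. New York: Springer, 2003.

\bibitem{Hoffman}
A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, no.~4, pp. 263--265, 1952.

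\end{thebibliography}
\end{document}
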